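# Generalized Gaussian Multiterminal Source Coding in the Large-Window Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized multiterminal source coding is studied for sources that are memoryless in time and form a stationary Gaussian field on $\mathbb Z^k$ with a smooth positive spectral density. The distortion is fixed and need not be small. Its reverse water-filling level is assumed to be a regular value of the spectral density, which holds for almost every distortion. When the encoders observe the translates of a convex window of size $m$, the sum rate per source of a large system is shown to exceed that of centralized coding by $(\kappa+o(1))m^{-3}$. No code whose encoders have views of the same diameter does better to leading order. The coefficient $\kappa$ is a universal constant times an explicit integral over the frequencies at the water level, and it is positive exactly when part of the spectrum lies below that level. In this case, cubic windows with large spacing $m$ and overlap $\ell\le m$ incur a gap of order $1/(m(\ell+1)^2)$.

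## I. Introduction

Suppose that $L$ correlated Gaussian sources are monitored by several encoders, each with its own view, that is, a subset of the sources. The views may overlap. A decoder collects all the messages and must reproduce the sources within mean squared error $d$. Typical views are the neighborhoods covered by the nodes of a sensor network, or overlapping batches of frames. The basic question is how much rate is lost because no encoder sees everything, and how this loss depends on the sources and on the arrangement of the views.

If one encoder sees all the sources, the minimum rate $r_C(d)$ is given by reverse water-filling [1]. If the views are disjoint, the standard scheme is that of Berger and Tung [2], [3]. It is optimal for two scalar sources [4], and for more sources under additional conditions such as high resolution or weak dependence [5], [6]. High resolution is also the setting of the results for non-Gaussian sources in [7], [8].

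For overlapping views, Chen, Etezadi, and Khisti [9] determined when there is no loss at high resolution, and exchangeable sources were treated in [10]. Xie, Tu, Zhou, and Chen [11] conjectured that, for a fixed family of views $\mathbb S$,

$$r_{\mathbb S}(d)-r_C(d)=\frac{d^2}{2}\sum_{(i,j)\in\mathcal E(\mathbb S)}\theta_{i,j}^2+o(d^2),\qquad d\downarrow0,\tag{1}$$

and they proved this for $L\le3$. Here $\theta_{i,j}$ are the entries of the precision matrix, and $\mathcal E(\mathbb S)$ is the set of pairs $i<j$ that share no view.

Formula (1) concerns distortions below every eigenvalue of the source covariance. For a finely sampled field this range is very small, and a good compressor discards part of the spectrum. The relevant design question is then how large the views must be, and how much they must overlap, at a given distortion. For disjoint blocks of length $m$ on a line, a classical bound [12] gives a loss of $O(1/m)$ per source. Distributed compression of Gaussian fields is also studied in [13], [14]. We know of no earlier converse that gives the dependence of the loss on the window size and the overlap in this regime.

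This paper answers the question for stationary fields with smooth positive spectra, at almost every distortion. With sliding convex windows the loss per source is $(\kappa+o(1))m^{-3}$, and Gaussian Berger–Tung coding attains the optimal coefficient. When part of the spectrum is under water, disjoint blocks lose order $1/m$, so overlap improves the exponent from one to three. The conjecture (1) concerns a different limit and is not settled here. We do obtain a lower bound of the same form that holds for every covariance and every distortion.

The exponent has a simple explanation. At water level $\delta$, a centralized encoder adds the precision $(1/\delta-1/\lambda(\omega))_+$ at frequency $\omega$, where $\lambda$ is the spectral density. This function has a corner where $\lambda=\delta$. Filters of size $m$ must round the corner, with an error of order $1/m$ on a strip of width $1/m$, and the cost is quadratic in the error.

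The main task is to show that arbitrary codes cannot avoid this cost. A code with small excess rate has a nearly Gaussian posterior, but this controls its second moments only up to the square root of the excess, which is the size of the effect to be measured. We express the relevant moments as products of two small conditional means. The error then becomes linear in the excess. The auxiliary observation that decouples the sources in this argument comes from [4]–[6], [15]. The tapers in Section IV are those of lapped transforms [16].

Section II gives the model and the results. Sections III–V contain the proofs, with technical lemmas deferred to the appendices. Section VI concludes the paper.

*Notation:* We write $x_\pm=\max\{\pm x,0\}$, and we apply functions to symmetric matrices through their eigenvalues. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^k$ carries the uniform probability measure $\mu$, and $\hat a(z)=\int a(\omega)e^{-\mathrm iz\cdot\omega}d\mu$. The *Fourier support* of a function on $\mathbb R$ is the support of its distributional Fourier transform. The symbol $O(m^{-\infty})$ means $O(m^{-p})$ for every $p$. Logarithms are natural.

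## II. Problem Definition and Main Results

Let $X(1),X(2),\dots$ be i.i.d. zero-mean Gaussian vectors in $\mathbb R^L$ with covariance $\Gamma\succ0$, and put $\Theta=\Gamma^{-1}$. A *cover* $\mathbb S$ is a family of views whose union is the set of all sources.

**Definition 1.** A code of length $n$ assigns to each $\mathcal S\in\mathbb S$ a message that is a function of $(X_i^n)_{i\in\mathcal S}$ and takes values in a finite set $\mathcal M_{\mathcal S}$. With $M$ the collection of messages, define

$$R=\frac1n\sum_{\mathcal S}\log|\mathcal M_{\mathcal S}|,\qquad \hat X(t)=\mathbb E[X(t)|M],\qquad D=\frac1n\sum_{t=1}^n\mathbb E\big[(X(t)-\hat X(t))(X(t)-\hat X(t))^T\big].$$

The sum-rate-distortion function $r_{\mathbb S}(d)$ is the least $r$ such that, for every $\epsilon>0$, some code has $R\le r+\epsilon$ and $\operatorname{tr}(D)/L\le d+\epsilon$.

In the *field model*, the sources are indexed by $\Lambda_N=\{1,\dots,N\}^k$, so that $L=N^k$. The covariance is

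$$\Gamma=T(\lambda),\qquad\text{where } T(a)\triangleq(\hat a(i-j))_{i,j\in\Lambda_N},$$

and $\lambda\in C^\infty(\mathbb T)$ is even and strictly positive. A cover $\mathbb S$ of $\mathbb Z^k$ induces a cover of $\Lambda_N$ by intersection. We denote by $\underline\Delta_{\mathbb S}(d)$ and $\overline\Delta_{\mathbb S}(d)$ the lower and upper limits of $(r_{\mathbb S}(d)-r_C(d))/L$ as $N\to\infty$.

**Definition 2.** For $0<d<\int\lambda\,d\mu$, let the water level $\delta$ solve $\int\min\{\lambda,\delta\}d\mu=d$, and let $\mathcal F=\{\omega:\lambda(\omega)=\delta\}$. We call $d$ *regular* if $\nabla\lambda$ does not vanish on $\mathcal F$.

By Sard's theorem, almost every $d$ is regular. For regular $d$, the set $\mathcal F$ is nonempty exactly when $d>\min\lambda$.

The answer involves the universal constant

$$c_*\triangleq\inf_f\int_{\mathbb R}\big[(f(x)-x_+)^2+2x_-f(x)\big]dx,\tag{2}$$

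where $f$ ranges over the nonnegative continuous functions of at most polynomial growth with Fourier support in $[-1,1]$. Lemma 1 shows that $1/(3\pi)<c_*<\infty$.

Let $\mathcal W\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $\|\cdot\|_{\mathcal W}$ be the norm with unit ball $\mathcal W-\mathcal W$. With $\sigma$ the surface measure on $\mathcal F$ (the counting measure if $k=1$), put

$$\kappa\triangleq\frac{c_*}{4(2\pi)^k}\int_{\mathcal F}\frac{\|\nabla\log\lambda\|_{\mathcal W}^3}{|\nabla\log\lambda|}\,d\sigma .\tag{3}$$

**Theorem 1.** Consider the field model with a regular $d$.

1. If $\mathbb S_m$ are covers of $\mathbb Z^k$ such that $\|i-j\|_{\mathcal W}\le m$ whenever $i$ and $j$ share a view, then
$$\liminf_{m\to\infty}m^3\underline\Delta_{\mathbb S_m}(d)\ge\kappa .$$
2. For the sliding windows $\mathbb S_m=\{(z+m\mathcal W)\cap\mathbb Z^k:z\in\mathbb Z^k\}$,
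$$\lim_{m\to\infty}m^3\underline\Delta_{\mathbb S_m}(d)=\lim_{m\to\infty}m^3\overline\Delta_{\mathbb S_m}(d)=\kappa ,$$
and this limit is attained by Berger–Tung coding with Gaussian test channels.

**Remark 1.** For $k=1$ and $\mathcal W=[0,1]$,

$$\kappa=\frac{c_*}{8\pi}\sum_{\lambda(\omega)=\delta}\Big(\frac{\lambda'(\omega)}{\lambda(\omega)}\Big)^2 .$$

For example, take the Gauss–Markov spectrum $\lambda(\omega)=(1-\rho^2)/(1+\rho^2-2\rho\cos\omega)$ with $0<\rho<1$. The sum in (1) vanishes once adjacent sources share a view. But for $\frac{1-\rho}{1+\rho}<d<1$ we get

$$\kappa=\frac{c_*}{\pi}\Big(\frac{\delta\rho\sin\omega_0}{1-\rho^2}\Big)^2>0,\qquad\lambda(\omega_0)=\delta .$$

Thus no finite window closes the gap above the critical distortion.

**Remark 2.** The shape of the window enters (3) only through its longest chord in the direction normal to $\mathcal F$. The achievability proof uses only a thin neighborhood of that chord. For $k\ge2$, a small neighborhood of a compact Besicovitch set [17, Ch. 7] therefore gives a nonconvex window of arbitrarily small volume whose coefficient is at most that of a ball of unit diameter.

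The next result separates the effects of size and overlap.

**Theorem 2.** Consider the field model with a regular $d>\min\lambda$. Let $\mathbb S$ consist of the cubes $mz+\{1,\dots,m+\ell\}^k$, $z\in\mathbb Z^k$. There are $c,C,m_0>0$, depending only on $\lambda$ and $d$, such that for all integers $m\ge m_0$ and $0\le\ell\le m$,

$$\frac{c}{m(\ell+1)^2}\le\underline\Delta_{\mathbb S}(d)\le\overline\Delta_{\mathbb S}(d)\le\frac{C}{m(\ell+1)^2}.$$

The last theorem requires neither stationarity nor a limit.

**Theorem 3.** Let $\Gamma\succ0$ be arbitrary, let $0<d<\operatorname{tr}(\Gamma)/L$, and let $\delta$ be the reverse water-filling level of $\Gamma$ at distortion $d$. Let $\theta^{(\delta)}_{i,j}$ be the entries of the matrix obtained from $\Theta$ by truncating its eigenvalues at $1/\delta$. If every source lies in at most $p$ views, then

$$r_{\mathbb S}(d)-r_C(d)\ge\frac{\delta^2}{4^p(1+\delta\|\Theta\|)^2}\sum_{(i,j)\in\mathcal E(\mathbb S)}\big(\theta^{(\delta)}_{i,j}\big)^2 .$$

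**Corollary 1.** Consider the field model with $k=1$ and a regular $d>\min\lambda$. If every view has at most $m$ sources, contiguous or not, and every source lies in at most $p$ views, then $\underline\Delta_{\mathbb S}(d)\ge c\,m^{-3}$, where $c>0$ depends only on $\lambda$, $d$, and $p$.

By Theorem 2, half-overlapping intervals attain this order with $p=2$.

## III. Proof of Theorem 1

### A. Preliminaries

Rescale the sources so that $\delta=1$. Define

$$U=I-\Theta,\qquad K=\Theta+U_+=I+U_-,\qquad J_*=\tfrac12\log\det(\Gamma K)+\tfrac12\operatorname{tr}(K^{-1}).$$

Here $K^{-1}$ is the error covariance of reverse water-filling at level 1. The *excess* of a code is

$$E\triangleq R+\tfrac12\operatorname{tr}(D)-J_* .$$

In the field model, $o_N(1)$ and $o(L)$ refer to $N\to\infty$ with the other parameters fixed, uniformly over codes. Constants $c,C$ may depend on $\lambda$, $d$, $\mathcal W$, and fixed auxiliary choices. They never depend on $m$, $\ell$, $N$, the cover, or the code.

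Write $A\simeq A'$ if two matrix sequences have bounded operator norms and $\|A-A'\|_F^2=o(L)$. We use the following standard facts for continuous symbols [18], [19]:

- $\|T(a)\|\le\sup|a|$, $\operatorname{tr}T(a)=L\int a\,d\mu$, and $T(a)T(a')\simeq T(aa')$.
- If $A$ is symmetric, $a$ is real, and $A\simeq T(a)$, then $\varphi(A)\simeq T(\varphi(a))$ for every $\varphi$ continuous on a compact interval containing the eigenvalues and the range of $a$.

Put $w=\lambda-1$ and $u=1-1/\lambda=w/\lambda$. Then $U_\pm\simeq T(u_\pm)$ and $\operatorname{tr}(K^{-1})/L\to d$. Since the slope of $r_C$ near $d$ is $O(L)$,

$$r_{\mathbb S}(d)-r_C(d)=r_{\mathbb S}(d)+\tfrac12Ld-J_*+o(L).\tag{4}$$

In particular, there are codes with $E\le r_{\mathbb S}(d)-r_C(d)+o(L)$.

Let $\mathcal Y$ be the space of real Schwartz functions whose Fourier support is compact and disjoint from $[-1,1]$. For $y\in\mathcal Y$, put $q_y(x)=x_+^2-(x+y(x))_+^2$, which is integrable.

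**Lemma 1.** We have $1/(3\pi)<c_*<\infty$ and

$$c_*=\sup_{y\in\mathcal Y}\int q_y\,dx.\tag{5}$$

The infimum in (2) is attained by a function $f$ such that $f-x_+$ is bounded. Moreover, $f=|g|^2$ for some $g$ of at most polynomial growth with Fourier support in $[-\frac12,\frac12]$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $\psi\in C^\infty(\mathbb T)$, and let $g$ have at most polynomial growth and Fourier support in a compact set $\mathcal A$. Put $\mathcal V=\{t\nabla w(\omega):t\in\mathcal A,\ \omega\in\operatorname{supp}\psi\}$. For every $\epsilon>0$, the Fourier coefficients of $\psi\,g(\tau w)$ at the lattice points at distance at least $\epsilon\tau$ from $\tau\mathcal V$ have absolute sum $O(\tau^{-\infty})$ as $\tau\to\infty$.

*Proof:* See Appendix B. ∎

Fix $\eta\in(0,\frac12)$. Since $\mathcal F$ is compact and $\nabla w$ is odd and nonzero on it, there are finitely many even real functions $\psi_0,\psi_1,\ldots\in C^\infty(\mathbb T)$ with the following properties. We have $\sum_\alpha\psi_\alpha^2=1$, the function $\psi_0$ vanishes near $\mathcal F$, and for each $\alpha\ge1$ there is a vector $v_\alpha\ne0$ with

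$$|w|\le\eta,\qquad\min_\pm\|\nabla w\pm v_\alpha\|_{\mathcal W}\le\eta\|v_\alpha\|_{\mathcal W}\qquad\text{on }\operatorname{supp}\psi_\alpha .\tag{6}$$

Let $d\varrho=d\sigma/((2\pi)^k|\nabla w|)$ on $\mathcal F$. For $\alpha\ge1$, the coarea formula shows that the image of $\psi_\alpha^2\mu$ under $w$ has a continuous compactly supported density, whose value at $0$ is $\int\psi_\alpha^2d\varrho$. Hence

$$\lim_{\tau\to\infty}\tau\int\psi_\alpha^2\,q(\tau w)\,d\mu=\int q\,dx\int\psi_\alpha^2\,d\varrho,\qquad q\in L^1(\mathbb R).\tag{7}$$

Since $\nabla w=\nabla\log\lambda$ on $\mathcal F$, (6) also gives

$$\Omega_\eta\triangleq\sum_{\alpha\ge1}\|v_\alpha\|_{\mathcal W}^3\int\psi_\alpha^2\,d\varrho\ \longrightarrow\ \frac{4\kappa}{c_*}\qquad\text{as }\eta\downarrow0 .\tag{8}$$

### B. Converse

Call two disjoint sets of sources *separated* if no view meets both. The next lemma holds for every $\Gamma\succ0$ and every code. Fix $\beta\ge\|\Theta\|$ and put

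$$A=\beta I+U_+,\qquad\Sigma=A^{-1}(KDK+\beta I-\Theta)A^{-1}.$$

**Lemma 3.** Let $\mathcal I$ and $\mathcal J$ be separated. Then

$$E\ge\frac1{2(\beta+1)^2}\sum_{i\in\mathcal I,\,j\in\mathcal J}(U_+)_{i,j}^2 .\tag{9}$$

Further, let $Y$ be symmetric, and let $P_1,P_2$ be diagonal matrices with entries in $[0,1]$, supported on $\mathcal I$ and $\mathcal J$, respectively. Then

$$|\operatorname{tr}(P_1YP_2\Sigma)|\le C\Big(\|Y\|\,E+\big\||Y|^{1/2}P_1U\big\|_F^2+\big\||Y|^{1/2}P_2U\big\|_F^2\Big),\tag{10}$$

where $C$ depends only on $\beta$ and an upper bound on $\|\Gamma\|$.

*Proof:* See Appendix C. ∎

In the field model we take $\beta=1/\min\lambda$. Consider any code for a cover satisfying the hypothesis of part 1.

*Step 1: Reduction to spectra.* Let $e_\omega=L^{-1/2}(e^{\mathrm ij\cdot\omega})_{j\in\Lambda_N}$. For even $a$ we have $T(a)=L\int a\,e_\omega e_\omega^*\,d\mu$. Define

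$$s(\omega)=\min\{e_\omega^*De_\omega,\ \lambda(\omega)\},\qquad s_*=\min\{1,\lambda\},\qquad b=\lambda-s\ge0,\qquad h=b-w_+=s_*-s .$$

We have $D\preceq\Gamma$, and the Fejér means $e_\omega^*\Gamma e_\omega$ converge uniformly to $\lambda$. Hence, for continuous even $a$,

$$\tfrac1L\operatorname{tr}(T(a)D)=\int as\,d\mu+o_N(1).\tag{11}$$

By Jensen's inequality,

$$\tfrac1L\log\det D=\int e_\omega^*(\log D)e_\omega\,d\mu\le\int\log s\,d\mu+o_N(1).$$

The maximum entropy bound $R\ge\frac12\log(\det\Gamma/\det D)$ now yields

$$\frac EL\ge\frac12\int\big[(s-\log s)-(s_*-\log s_*)\big]d\mu-o_N(1).$$

Expand $x-\log x$ about $s_*$. The linear term is $w_-b/\lambda$, and the second derivative is at least $\lambda^{-2}$ on $(0,\lambda]$. Therefore

$$\frac EL\ge\frac14\int\frac{h^2+2w_-b}{\max\{1,\lambda\}^2}\,d\mu-o_N(1).\tag{12}$$

In particular, $\int h^2d\mu\le CE/L+o_N(1)$.

Next, $K\simeq T(1/s_*)$ and $A\simeq T(\beta+u_+)$. So (11) gives $\operatorname{tr}(T(a)\Sigma)/L=\int a\varsigma\,d\mu+o_N(1)$, where

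$$\varsigma=\frac{s/s_*^2+\beta-1/\lambda}{(\beta+u_+)^2}=\frac1{\beta+u_+}-\frac{h}{s_*^2(\beta+u_+)^2}.$$

Since $u_+=w_++O(w^2)$ and $s_*=1+O(|w|)$, we have $\beta^2\varsigma=\beta-b+O(w^2+h^2)$ uniformly on $\mathbb T$. Thus, for real continuous even $a$,

$$\Big|\int ab\,d\mu\Big|\le C\Big(\frac{|\operatorname{tr}(T(a)\Sigma)|}L+|\hat a(0)|+\int|a|w^2d\mu+\frac EL\sup|a|\Big)+o_N(1).\tag{13}$$

*Step 2: The constraint imposed by the views.* Fix $y\in\mathcal Y$. Choose $\epsilon\in(0,\frac14)$ and $t_0>1$ so that its Fourier support lies in $\{1+7\epsilon\le|t|\le t_0\}$. Take $\eta$ so small that $(1+7\epsilon)(1-\eta)\ge1+6\epsilon$. For $\alpha\ge1$, put

$$\tau_\alpha=m/\|v_\alpha\|_{\mathcal W},\qquad a_\alpha=\psi_\alpha^2\,y(\tau_\alpha w).$$

We claim that, for all large $m$,

$$\Big|\int a_\alpha b\,d\mu\Big|\le C\Big(\frac EL+m^{-3}\Big)+o_N(1).\tag{14}$$

Write $a=a_\alpha$ and $Y=T(a)$. Then $\sup|a|\le C$, and (7) gives

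$$\int|a|\,d\mu=O(m^{-1}),\qquad\int|a|w^2\,d\mu=O(m^{-3}).\tag{15}$$

Choose a linear functional $\nu$ with $|\nu(\cdot)|\le\|\cdot\|_{\mathcal W}$ and $\nu(v_\alpha)=\|v_\alpha\|_{\mathcal W}$. Two sources in a common view satisfy $|\nu(i-j)|\le m$. On the other hand, by (6) and Lemma 2,

$$\sum_{z\notin\mathcal Z}|\hat a(z)|=O(m^{-\infty}),\qquad\mathcal Z\triangleq\{z:1+5\epsilon\le|\nu(z)|/m\le2t_0\}.\tag{16}$$

This includes the term $z=0$.

Let $t_1=2t_0+3$. Choose $t_1$-periodic Lipschitz functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows:

- $\chi_1$ is not identically zero, and it vanishes at distance at least $\epsilon$ from $t_1\mathbb Z$.
- $\chi_2$ vanishes within distance $1+2\epsilon$ of $t_1\mathbb Z$, and it equals 1 at distance at least $1+4\epsilon$ from $t_1\mathbb Z$.

For $x\in[0,t_1]$, let $P_1(x)$ and $P_2(x)$ be diagonal with $i$th entries $\chi_1(x+\nu(i)/m)$ and $\chi_2(x+\nu(i)/m)$. The supports of $\chi_1$ and $\chi_2$ are more than 1 apart. So the supports of $P_1(x)$ and $P_2(x)$ are separated, and (10) applies.

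Let $P$ be either of these matrices. The commutator $PT(u)-T(u)P$ has entries bounded by $C|i-j||\hat u(i-j)|/m$. Since $u$ is smooth, bounding row and column sums shows that its operator norm is at most $C/m$. Using $U\simeq T(u)$ and $|Y|\simeq T(|a|)$, we obtain

$$\frac1L\big\||Y|^{1/2}PU\big\|_F^2\le C\int|a|(u^2+m^{-2})\,d\mu+o_N(1)\le Cm^{-3}+o_N(1),$$

by (15). Hence, uniformly in $x$,

$$\tfrac1L|\operatorname{tr}(P_1(x)YP_2(x)\Sigma)|\le C(E/L+m^{-3})+o_N(1).\tag{17}$$

If $i-j\in\mathcal Z$ and $\chi_1(x+\nu(i)/m)\ne0$, then $\chi_2(x+\nu(j)/m)=1$. Together with (16), this shows that

$$\Big\|\int_0^{t_1}P_1(x)YP_2(x)\,dx-\Big(\int_0^{t_1}\chi_1\,dx\Big)Y\Big\|=O(m^{-\infty}).$$

Since $\|\Sigma\|\le C$, integrating (17) gives the same bound for $|\operatorname{tr}(Y\Sigma)|/L$. Substituting this bound, (15), and (16) into (13) proves (14).

*Step 3: Duality.* For real $x$ and $t$,

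$$\min_{b\ge0}\big[(b-x_+)^2+2x_-b-2tb\big]=x_+^2-(x+t)_+^2 .\tag{18}$$

Taking $x=w$ and $t=\tau_\alpha^{-1}y(\tau_\alpha w)$ gives

$$h^2+2w_-b\ge\tau_\alpha^{-2}q_y(\tau_\alpha w)+2\tau_\alpha^{-1}y(\tau_\alpha w)\,b .$$

Multiply by $\psi_\alpha^2$, integrate, and sum over $\alpha\ge1$. By (6), (12), and (14),

$$\Big(4(1+\eta)^2+\frac Cm\Big)\frac EL\ge\sum_{\alpha\ge1}\tau_\alpha^{-2}\int\psi_\alpha^2\,q_y(\tau_\alpha w)\,d\mu-Cm^{-4}-o_N(1).$$

Let $N\to\infty$ and then $m\to\infty$. By (4) and (7),

$$\liminf_{m\to\infty}m^3\underline\Delta_{\mathbb S_m}(d)\ge\frac{\Omega_\eta}{4(1+\eta)^2}\int q_y\,dx .$$

Let $\eta\downarrow0$ and take the supremum over $y$. By (8) and (5), this proves part 1.

### C. Achievability

Call $B$ *admissible* if $B=\sum_{\mathcal S}B_{\mathcal S}$, where $B_{\mathcal S}\succeq0$ is supported on $\mathcal S\times\mathcal S$. Let encoder $\mathcal S$ use the test channel that adds independent standard Gaussian noise to $B_{\mathcal S}^{1/2}X$. The Berger–Tung bound [11, Prop. 1] gives

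$$r_{\mathbb S}\big(\operatorname{tr}((\Theta+B)^{-1})/L\big)\le\tfrac12\log\det(I+\Gamma B).$$

The excess of this scheme is

$$E(B)=\tfrac12\operatorname{tr}\big[\varphi(\Theta+B)-\varphi(K)\big],\qquad\varphi(x)\triangleq\log x+1/x .$$

The next lemma corrects its distortion to exactly $d$.

**Lemma 4.** There are $\epsilon_0,C>0$, depending only on $\lambda$ and $d$, with the following property. Let $B=B_N$ be admissible with $\|B\|\le2$, and put

$$\epsilon_1=\limsup_{N\to\infty}\frac{\|B-U_+\|_1}{L},\qquad\epsilon_2=\limsup_{N\to\infty}\frac{\|B-U_+\|_F}{\sqrt L}.$$

If $\epsilon_2\le\epsilon_0$, then

$$\overline\Delta_{\mathbb S}(d)\le\limsup_{N\to\infty}E(B)/L+C\epsilon_1\epsilon_2 ,$$

and this bound is achieved by a scalar multiple of $B$.

*Proof:* See Appendix D. ∎

Take $f=|g|^2$ from Lemma 1 and fix $\epsilon\in(0,1)$. Now put $\tau_\alpha=(1-\epsilon)m/\|v_\alpha\|_{\mathcal W}$, and define the smooth even functions

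$$g_0=\psi_0\sqrt{u_+},\qquad g_\alpha=\psi_\alpha\,(\lambda\tau_\alpha)^{-1/2}g(\tau_\alpha w)\quad(\alpha\ge1),\qquad b=\sum_{\alpha\ge0}|g_\alpha|^2 .$$

*The filters fit in the windows.* The set $\mathcal W$ contains a segment with displacement $v_\alpha/\|v_\alpha\|_{\mathcal W}$, and it contains a ball of some radius $r_0>0$. By convexity, a translate of $m\mathcal W$ contains the $\epsilon r_0m$-neighborhood of the segment $[-\frac12,\frac12]\tau_\alpha v_\alpha$. For large $m$, an integer translate contains its $\epsilon r_0m/2$-neighborhood.

Take $\eta$ small in terms of $\epsilon$ and $\mathcal W$. By (6) and Lemma 2, the Fourier coefficients of $g_\alpha$ outside this translate have absolute sum $O(m^{-\infty})$. The same holds for the fixed smooth function $g_0$, with an integer translate containing a ball of radius $r_0m/2$ about the origin.

Since $g_\alpha$ is even, its real and imaginary parts have real Fourier coefficients. Truncate each of them to the corresponding translate, and let $\tilde b$ be the sum of the squared moduli of all the resulting trigonometric polynomials. Then $\sup|\tilde b-b|=O(m^{-\infty})$.

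If a trigonometric polynomial $\gamma$ has real coefficients, then

$$T(|\gamma|^2)_{i,j}=\sum_{z\in\mathbb Z^k}\hat\gamma(i-z)\hat\gamma(j-z).$$

For our polynomials, each $z$ contributes a positive semidefinite matrix supported on one view. Thus $B=T(\tilde b)$ is admissible.

*The excess.* Write $f_1(x)=f(x)-x_+$. Then

$$h\triangleq b-u_+=\lambda^{-1}\sum_{\alpha\ge1}\psi_\alpha^2\,\tau_\alpha^{-1}f_1(\tau_\alpha w).$$

Since $f_1$ is bounded, $\sup|h|=O(1/m)$. In particular $\|B\|\le2$ for large $m$.

We have $\varphi'(1+u_-)\le u_-$, and $\varphi''(x)=(2-x)/x^3\le1+O(1/m)$ for $x\ge1-O(1/m)$. Taylor's theorem gives

$$\begin{aligned}\lim_{N\to\infty}\frac{E(B)}L&=\frac12\int\big[\varphi(1+u_-+\tilde b-u_+)-\varphi(1+u_-)\big]d\mu\\&\le\frac{1+O(1/m)}4\int(h^2+2u_-b)\,d\mu+O(m^{-\infty}).\end{aligned}$$

Let $q=f_1^2+2x_-f$, so that $\int q\,dx=c_*$. By the Cauchy–Schwarz inequality,

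$$h^2+2u_-b\le\lambda^{-2}\sum_{\alpha\ge1}\psi_\alpha^2\,\tau_\alpha^{-2}q(\tau_\alpha w).$$

Together with (6) and (7), this yields

$$\limsup_{m\to\infty}\ m^3\lim_{N\to\infty}\frac{E(B)}L\le\frac{c_*\Omega_\eta}{4(1-\epsilon)^3(1-\eta)^2}.\tag{19}$$

It also shows that $\epsilon_2=O(m^{-3/2})$ in Lemma 4. Moreover, the density used in (7) is bounded and compactly supported, so

$$\epsilon_1=\int|\tilde b-u_+|\,d\mu\le Cm^{-2}\int_{|x|\le Cm}|f_1|\,dx+O(m^{-\infty})=o(m^{-3/2}).$$

The last step holds because $f_1\in L^2(\mathbb R)$. Thus $\epsilon_1\epsilon_2=o(m^{-3})$.

Apply Lemma 4 and (19), and let $\eta\downarrow0$ and then $\epsilon\downarrow0$. This gives $\limsup m^3\overline\Delta_{\mathbb S_m}(d)\le\kappa$. Sliding windows satisfy the hypothesis of part 1, so the proof of Theorem 1 is complete. ∎

## IV. Proof of Theorem 2

We keep the normalization of Section III and write $\ell'=\ell+1$.

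**Lemma 5.** Let $d>\min\lambda$ be regular. After a permutation of the coordinates, there are $c,C>0$ and $\rho>1$ such that, for all $r\ge1$ and $\xi\in[-\pi,\pi]^k$,

$$\sum_{|z|\ge r}\widehat{u_+}(z)^2\le Cr^{-3},\qquad\sum_{r\le z_1\le\rho r}\widehat{u_+}(z)^2\ge cr^{-3},\qquad\int u_-(\omega)u_+(\omega+\xi)\,d\mu(\omega)\le C|\xi|^3 .$$

*Proof:* See Appendix E. ∎

### A. Converse

Fix an integer $j_0\ge4\rho$, and consider the slabs

$$\{i:\ jj_0m+\ell<i_1\le(j+1)j_0m\},\qquad j\in\mathbb Z .$$

No cube meets two of them. Hence the union $\mathcal I$ of the even slabs and the union $\mathcal J$ of the odd slabs are separated.

Let $r=2\ell'$, so that $\rho r\le j_0m$. If $i$ lies in the last $\ell'$ layers of an even slab and $r\le z_1\le\rho r$, then $i+z$ lies in the next slab. Such sites $i$ have density $\ell'/(2j_0m)$. By (4), (9), $U_+\simeq T(u_+)$, and Lemma 5,

$$\underline\Delta_{\mathbb S}(d)\ge c\,\frac{\ell'}m\sum_{r\le z_1\le\rho r}\widehat{u_+}(z)^2\ge\frac{c'}{m\ell'^2}.$$

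### B. Achievability

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put

$$\chi(j)=\sin\vartheta(j/\ell')\,\cos\vartheta((j-m)/\ell'),\qquad j\in\mathbb Z .$$

This sequence is supported on $\{1,\dots,m+\ell\}$, and $\sum_{z\in\mathbb Z}\chi(j-mz)^2=1$. Its first and second differences are $O(\ell'^{-1})$ and $O(\ell'^{-2})$, and they vanish at all but $O(\ell')$ points.

For $z\in\mathbb Z^k$, let $P_z$ be diagonal with $i$th entry $\prod_{a=1}^k\chi(i_a-mz_a)$. Then

$$B=\sum_zP_zT(u_+)P_z$$

is admissible, and $0\preceq B\preceq I$. Its entries are $\widehat{u_+}(i-j)\prod_a\zeta(i_a,j_a)$, where for integers $j,j'$ we put $\zeta(j,j')=\sum_z\chi(j-mz)\chi(j'-mz)$. We have $\zeta\ge0$ and

$$1-\zeta(j,j')=\tfrac12\sum_z\big(\chi(j-mz)-\chi(j'-mz)\big)^2\le C\min\Big\{1,\frac{|j-j'|^2}{\ell'^2}\Big\}.$$

This quantity vanishes unless $j$ is within $\ell'+|j-j'|$ of $m\mathbb Z$. Summing over dyadic ranges of $|z|$ with Lemma 5 gives

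$$\epsilon_1^2\le\epsilon_2^2\le C\sum_z\widehat{u_+}(z)^2\min\Big\{1,\frac{|z|^4}{\ell'^4}\Big\}\frac{\ell'+|z|}m\le\frac C{m\ell'^2}.\tag{20}$$

Next let $\Pi(\xi)=\prod_a\frac1m|\sum_j\chi(j)e^{\mathrm ij\xi_a}|^2$, which is a probability density with respect to $\mu$. The average of $\prod_a\zeta(i_a,i_a+z_a)$ over a period in $i$ equals $\hat\Pi(z)$. Hence

$$\lim_{N\to\infty}\frac{\operatorname{tr}(U_-B)}L=\iint u_-(\omega)u_+(\omega+\xi)\Pi(\xi)\,d\mu(\omega)d\mu(\xi)\le C\int|\xi|^3\Pi\,d\mu .$$

Parseval's identity, applied to the differences of $\chi$, gives $\int|\xi|^2\Pi\,d\mu\le C/(m\ell')$ and $\int|\xi|^4\Pi\,d\mu\le C/(m\ell'^3)$. By the Cauchy–Schwarz inequality, the limit above is at most $C/(m\ell'^2)$.

Finally, $\varphi'(K)=U_-K^{-2}$ satisfies $\varphi'(K)\preceq U_-$ and $\varphi'(K)U_+=0$. The map $G\mapsto\varphi'(G)=G^{-1}-G^{-2}$ is Lipschitz in the Frobenius norm on matrices $G\succeq cI$. Therefore

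$$E(B)\le\tfrac12\operatorname{tr}(U_-B)+C\|B-U_+\|_F^2 .$$

For $m\ge m_0$, (20) and Lemma 4 give the upper bound in Theorem 2. ∎

## V. Proofs of Theorem 3 and Corollary 1

Rescale so that the water level of the finite system is 1, and take $\beta=\|\Theta\|$. Then (4) holds without the error term, and $(U_+)_{i,j}=-\theta^{(\delta)}_{i,j}$ for $i\ne j$.

Color each view red or blue, independently and with equal probabilities. Let $\mathcal I$ be the set of sources all of whose views are red, and define $\mathcal J$ likewise for blue. These sets are separated. A pair in $\mathcal E(\mathbb S)$ has one member in each with probability at least $2\cdot4^{-p}$. Averaging (9) gives, for every code,

$$E\ge\frac1{4^p(\beta+1)^2}\sum_{(i,j)\in\mathcal E(\mathbb S)}(U_+)_{i,j}^2 .\tag{21}$$

Undoing the scaling proves Theorem 3.

For the corollary, use (21) with the normalization of Section III. When $k=1$, the set $\mathcal F$ is finite and the derivative of $u_+$ has bounded variation. Thus $|\widehat{u_+}(z)|\le Cz^{-2}$.

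Each source $i$ shares a view with at most $pm$ sources. By Lemma 5, the sum of $\widehat{u_+}(j-i)^2$ over the other sources $j$ with $r\le j-i\le\rho r$ is at least $cr^{-3}-Cpm\,r^{-4}$. Taking $r$ to be a sufficiently large multiple of $pm$, and using (4) and $U_+\simeq T(u_+)$, completes the proof. ∎

## VI. Conclusion

For stationary Gaussian fields with smooth positive spectra and regular distortions, we have determined the leading term of the loss caused by restricting the encoders to large convex windows. It depends on the source only through the behavior of the spectrum at the water level. We have also found the order of the tradeoff between window spacing and overlap when part of the spectrum is under water.

The results are asymptotic, and we do not claim that Berger–Tung coding is exactly optimal for a finite window. The constant $c_*$ is characterized by the dual programs (2) and (5), but we have no closed form for it. It would be interesting to find the best arrangement of views when only their cardinality is bounded. Remark 2 shows that, for $k\ge2$, nonconvex views can do better than convex ones of a fixed shape.

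## Appendix A: Proof of Lemma 1

Let $\Phi(f)$ be the integral in (2), and write $\langle f,y\rangle=\int fy\,dx$. Choose an even Schwartz probability density $\phi$ with Fourier support in $[-1,1]$, and let $f_0=x_+*\phi$. Then

$$f_0(x)-x_+=\int(t-|x|)_+\phi(t)\,dt$$

decays rapidly. So $c_*\le\Phi(f_0)<\infty$.

Let $\mathcal K=\{f\ge0:f-x_+\in L^2\}$, with the topologies of $L^2$ applied to $f-x_+$. On $\mathcal K$, the functional $\Phi$ is convex, lower semicontinuous by Fatou's lemma, and coercive. Its sublevel sets are therefore weakly compact.

A function $f\in\mathcal K$ has Fourier support in $[-1,1]$ exactly when $\langle f,y\rangle=0$ for all $y\in\mathcal Y$, and this condition is weakly closed. For such $f$, the function $f-f_0$ is band-limited and square integrable. Hence it is bounded and extends to an entire function of exponential type at most 1. It follows that (2) has a minimizer $f$, that $f-x_+$ is bounded, and that $f$ is entire of exponential type at most 1.

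Away from the origin, the Fourier transform of $x_+$ is $-t^{-2}$. Thus

$$\int(f-x_+)^2dx\ge\frac1{2\pi}\int_{|t|>1}t^{-4}dt=\frac1{3\pi}.$$

Also $\int x_-f\,dx>0$, because $f$ is entire and not identically zero. So $c_*>1/(3\pi)$.

Akhiezer's extension of the Fejér–Riesz theorem [20, Sec. 7.5] states the following. An entire function $f$ of exponential type at most 1 that is nonnegative on $\mathbb R$ and satisfies $\int(\log f)_+/(1+x^2)\,dx<\infty$ equals $|g|^2$ on $\mathbb R$, for an entire $g$ of exponential type at most $\frac12$. Our $g$ has polynomial growth on $\mathbb R$. By the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems [20], [21], its Fourier support lies in $[-\frac12,\frac12]$.

It remains to prove (5). By (18),

$$\int q_y\,dx=\min_{f\in\mathcal K}\big[\Phi(f)-2\langle f,y\rangle\big]\le c_* .$$

Let $y_1,y_2,\dots$ be dense in $\mathcal Y$ in the Schwartz topology. Let $f_J$ minimize

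$$\Phi(f)+J\sum_{j\le J}\langle f,y_j\rangle^2$$

over $\mathcal K$. The minimum is at most $c_*$. By first-order optimality and convexity, $f_J$ also minimizes $\Phi(f)-2\langle f,y\rangle$ for $y=-J\sum_{j\le J}\langle f_J,y_j\rangle y_j\in\mathcal Y$. For this $y$,

$$\int q_y\,dx=\Phi(f_J)+2J\sum_{j\le J}\langle f_J,y_j\rangle^2\ge\Phi(f_J).$$

A subsequence of $(f_J)$ converges weakly. Its limit annihilates every $y_j$ and so has Fourier support in $[-1,1]$. By lower semicontinuity, $\liminf\Phi(f_J)\ge c_*$ along this subsequence. This proves (5). ∎

## Appendix B: Proof of Lemma 2

The Fourier transform of $g$ is a compactly supported distribution, and so has some finite order $j_0$. Let $\mathcal A'$ be a small compact neighborhood of $\mathcal A$. The coefficient of $\psi\,g(\tau w)$ at $z$ is bounded by

$$C\max_{j\le j_0}\ \sup_{t\in\mathcal A'}\Big|\int\psi\,(\tau w)^j\,e^{\mathrm i(t\tau w(\omega)-z\cdot\omega)}d\mu\Big| .$$

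Suppose $z$ is at distance at least $\epsilon\tau$ from $\tau\mathcal V$. If $\mathcal A'$ is small enough, the gradient of the phase on $\operatorname{supp}\psi$ has length at least

$$\max\{\epsilon\tau/2,\ |z|-C\tau\}\ge c(\tau+|z|).$$

The higher derivatives of the phase are $O(\tau)$. Repeated integration by parts [21, Thm. 7.7.1] bounds the coefficient by $C_p\tau^{j_0}(\tau+|z|)^{-p}$ for every $p$. Summing over $z$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

*A reference law.* Let $H=(\beta I-\Theta)^{1/2}$ and $Z(t)=HX(t)+G(t)$, where the $G(t)$ are independent standard Gaussian vectors, independent of $X^n$. Let $\mathsf P$ be the law of $(M,X^n,Z^n)$. Expectations are taken under $\mathsf P$.

Define a second law $\mathsf Q$ with the same marginal of $M$ and the same channel from $X^n$ to $Z^n$. Under $\mathsf Q$, given $M$, the vectors $X(t)$ are independent with laws $\mathcal N(\hat X(t),K^{-1})$.

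Since $I(X^n;M)\le nR$, the relative entropy satisfies

$$\frac1n\mathrm{KL}(\mathsf P\|\mathsf Q)\le R-\frac12\log\det(\Gamma K)-\frac L2+\frac12\operatorname{tr}(D)+\frac12\operatorname{tr}(U_-D).$$

From $D\preceq\Gamma$ we get

$$\operatorname{tr}(U_-D)\le\operatorname{tr}(U_-\Gamma)=\operatorname{tr}(U_-K^{-1})=L-\operatorname{tr}(K^{-1}).$$

Therefore

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le nE.\tag{22}$$

Note that $A=K+H^2$ and $\beta I\preceq A\preceq(\beta+1)I$. Put

$$V(t)=X(t)-A^{-1}\big(K\hat X(t)+HZ(t)\big)=A^{-1}\big(K(X(t)-\hat X(t))-HG(t)\big).$$

Under $\mathsf Q$, the $V(t)$ are i.i.d. $\mathcal N(0,A^{-1})$ and independent of $(M,Z^n)$. Under $\mathsf P$,

$$\frac1n\sum_t\mathbb E[V(t)V(t)^T]=\Sigma,\qquad\|\Sigma\|\le C .$$

*Conditional independence.* Let $\mathcal O=\mathcal I\cup\mathcal J$, let $\mathcal C$ be its complement, and let $\mathcal G=(M,Z^n,X^n_{\mathcal C})$.

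Under $\mathsf P$ and given $Z^n$ alone, each $X(t)$ has precision $\Theta+H^2=\beta I$, so all source coordinates are independent. Given also $X^n_{\mathcal C}$, each message is a function of $X^n_{\mathcal I}$ alone or of $X^n_{\mathcal J}$ alone. Conditioning on the messages restricts these two blocks to a product set. Hence $V^n_{\mathcal I}$ and $V^n_{\mathcal J}$ are independent under $\mathsf P$ given $\mathcal G$.

Let $\bar V(t)$ and $\tilde V(t)$ be the conditional means of $V(t)$ given $\mathcal G$ under $\mathsf P$ and $\mathsf Q$. They agree on $\mathcal C$. Gaussian regression gives

$$\tilde V(t)=A^{-1}F(t),\qquad F_{\mathcal O}(t)=0,\qquad F_{\mathcal C}(t)=\big((A^{-1})_{\mathcal{CC}}\big)^{-1}V_{\mathcal C}(t).\tag{23}$$

Under $\mathsf Q$ and given $\mathcal G$, the vectors $V_{\mathcal O}(t)$ are independent Gaussians with precision $A_{\mathcal{OO}}$. Compare this law with the one that has means $\bar V_{\mathcal O}(t)$ and block diagonal precision $\operatorname{diag}(A_{\mathcal{II}},A_{\mathcal{JJ}})$. In the logarithm of the ratio of the two densities, the cross term between $\mathcal I$ and $\mathcal J$ has conditional $\mathsf P$-mean zero. The chain rule, nonnegativity of relative entropy, and (22) now give

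$$E\ge\frac\beta{2n}\sum_t\mathbb E|\bar V(t)-\tilde V(t)|^2+\frac12\log\frac{\det A_{\mathcal{II}}\det A_{\mathcal{JJ}}}{\det A_{\mathcal{OO}}}.\tag{24}$$

*Proof of (9).* With $S=A_{\mathcal{II}}^{-1/2}A_{\mathcal{IJ}}A_{\mathcal{JJ}}^{-1/2}$, the last term of (24) equals

$$-\frac12\log\det(I-SS^T)\ge\frac12\|S\|_F^2\ge\frac{\|A_{\mathcal{IJ}}\|_F^2}{2(\beta+1)^2}.$$

Since $A_{\mathcal{IJ}}=(U_+)_{\mathcal{IJ}}$, (9) follows.

*Proof of (10).* By conditional independence,

$$\operatorname{tr}(P_1YP_2\Sigma)=\frac1n\sum_t\mathbb E\big[(P_1\bar V(t))^TY(P_2\bar V(t))\big].$$

The Cauchy–Schwarz inequality bounds the absolute value by

$$\sum_{P\in\{P_1,P_2\}}\frac1n\sum_t\mathbb E\Big[\|Y\|\,|\bar V(t)-\tilde V(t)|^2+\big||Y|^{1/2}P\tilde V(t)\big|^2\Big].$$

By (24), the first terms contribute at most $4\|Y\|E/\beta$.

For the second terms, $PF(t)=0$, so (23) gives $P\tilde V(t)=P(A^{-1}-\beta^{-1}I)F(t)$. Moreover,

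$$\frac1n\sum_t\mathbb E[F(t)F(t)^T]\preceq(\beta+1)^2\|\Sigma\|\,I,\qquad(A^{-1}-\beta^{-1}I)^2\preceq\beta^{-4}U^2 .$$

So each $P$ contributes at most $C\||Y|^{1/2}PU\|_F^2$. This proves (10). ∎

## Appendix D: Proof of Lemma 4

Note that $\epsilon_1\le\epsilon_2$. For $|t|\le\frac12$, let $G_t=\Theta+(1+t)B$. Its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$.

The water level is below $\max\lambda$, so $\operatorname{tr}(U_+)/L\to\int u_+\,d\mu>0$. If $\epsilon_0$ is small and $N$ is large, then

$$-\frac d{dt}\operatorname{tr}(G_t^{-1})=\operatorname{tr}(G_t^{-2}B)\ge c\operatorname{tr}(B)\ge c'L .$$

Also,

$$|\operatorname{tr}(G_0^{-1})-Ld|\le C\|B-U_+\|_1+o(L).$$

Hence there is $t_N$ with $|t_N|\le C\epsilon_1+o_N(1)$ and $\operatorname{tr}(G_{t_N}^{-1})=Ld$. By (4),

$$r_{\mathbb S}(d)-r_C(d)\le E((1+t_N)B)+o(L).$$

Since $\varphi'(K)U_+=0$,

$$2\frac d{dt}E((1+t)B)=\operatorname{tr}\big[(\varphi'(G_t)-\varphi'(K))B\big]+\operatorname{tr}\big[\varphi'(K)(B-U_+)\big].$$

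The right side is at most $CL(\epsilon_2+|t|+o_N(1))$ in absolute value, because $\varphi'(G)=G^{-1}-G^{-2}$ is Lipschitz in the Frobenius norm on $G\succeq cI$. Integrating from $0$ to $t_N$ proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Regularity implies $\mu\{|u|\le t\}\le Ct$ for $t>0$. If $u_-(\omega)u_+(\omega+\xi)\ne0$, then both factors are at most $C|\xi|$. This proves the third inequality.

For the other two, consider

$$\Upsilon(\xi)\triangleq\int\big(u_+(\omega+\xi)+u_+(\omega-\xi)-2u_+(\omega)\big)^2d\mu(\omega)=16\sum_z\widehat{u_+}(z)^2\sin^4(z\cdot\xi/2).$$

The second difference is always $O(|\xi|)$, and it is $O(|\xi|^2)$ unless $|u(\omega)|\le C|\xi|$. Thus $\Upsilon(\xi)\le C|\xi|^3$ for $|\xi|\le1$.

Let $\mathbf e_a$ be the $a$th coordinate vector. Averaging $\Upsilon(t\mathbf e_a)$ over $t\in[0,1/r]$ gives $\sum_{|z_a|\ge r}\widehat{u_+}(z)^2\le Cr^{-3}$. This proves the first inequality. Dyadic summation then gives

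$$\sum_{|z_1|\le r}z_1^4\,\widehat{u_+}(z)^2\le Cr .$$

Permute the coordinates so that $\partial_1u\ne0$ at some point of $\mathcal F$. For small $t>0$, the frequencies near that point with $|u|\le ct$ have measure at least $c't$. If $c$ is small enough, the second difference with $\xi=t\mathbf e_1$ is at least $c''t$ on this set. Hence $\Upsilon(t\mathbf e_1)\ge c_1t^3$ for all small $t$, with some $c_1>0$.

Take $t=\epsilon/r$, where $\epsilon$ is a small constant. In the series for $\Upsilon(t\mathbf e_1)$, the terms with $|z_1|<r$ contribute at most $Ct^4r=C\epsilon t^3$. The terms with $|z_1|>r/\epsilon^2$ contribute at most $C\epsilon^3t^3$. If $\epsilon$ is small enough, the remaining terms contribute at least $c_1t^3/2$. Since $\widehat{u_+}$ is even, the second inequality follows with $\rho=\epsilon^{-2}$. ∎
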